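# The exact learning threshold of finite-alphabet dense associative memories with exponentially many memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense associative memories can store exponentially many memories when the memories are given. We determine how many unlabeled examples are needed to learn them. A teacher holds $e^{RN}$ memories of length $N$ with i.i.d. entries, and emits examples by sending a random memory through a memoryless channel. The alphabets are finite, and the channel is arbitrary among those with positive entries and distinct rows. A Bayes-optimal student receives $e^{\alpha N}$ examples per memory.

We give a single-letter formula for a threshold $\alpha_{\rm c}(R)$. Below it, each memory is asymptotically independent of the dataset. Above it, for $R$ below a learning capacity $R_{\rm L}$, the student reproduces all but a vanishing fraction of the memories without error. The threshold vanishes below the Shannon rate of the channel, is positive above it, and jumps to infinity at $R_{\rm L}$. This capacity depends only on the prior and on which rows of the channel are linearly independent. For the binary exponential Hopfield network, the formula gives four explicit learning regimes. The results are information-theoretic and do not address computational cost.

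## 1 Introduction

The Hopfield network stores a number of random patterns proportional to its size $N$ [1]. Dense associative memories (DAMs) store many more by using steeper interactions [2]. With exponential interactions, their capacity is exponential in $N$ [3, 5], and their update rule is the attention mechanism of transformers [4]. These results concern memorization, where the patterns are placed in the weights by hand. A trained network must instead infer its memories from noisy examples.

The teacher-student setting is a controlled way to study this task. In his thesis, Thériault [6] applies the replica method to dense Hopfield networks with one planted pattern and to restricted Boltzmann machines (RBMs) with finitely many hidden units. He also derives a DAM from an RBM with a categorical hidden layer, and analyzes it with a number of examples proportional to $N$. The thesis proposes exponential models in the teacher-student setting as an open direction. More recently, Lucas and Krotov [7] studied DAMs trained on codewords of a parity-check code, and Alemanno [8] studied an exponential Hopfield network that stores noisy examples.

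In statistical terms, a DAM of this kind is a mixture of product distributions. The identifiability of such mixtures is studied in [9], and algorithms for a bounded number of components are given in [10]. The closest work to ours is that of Romanov, Bendory and Ordentlich [11], who consider Gaussian mixtures with exponentially many random centers. They prove that a bounded number of examples per center suffices below the capacity of the Gaussian channel, and that this number must diverge above it. They do not determine its growth rate. Also related are the soft-covering exponents of [12, 13], which measure how close a random mixture is to its average. They quantify the information in one example, whereas learning also depends on how redundant the examples are.

In this work, we find the exact exponent of the number of examples needed to learn a random mixture of exponentially many product distributions. We allow any i.i.d. prior and any positive channel with distinct rows on finite alphabets, with no symmetry assumption. The exponent combines two obstructions. One is entrywise: the other memories mask the examples of a given memory. The other is spectral: the data resolve too few directions to separate all the memories. We prove that there is no further obstruction.

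Section 2 introduces the model. Section 3 states the threshold, discusses the learning capacity and solves the binary network. The proofs are in the Appendices, and none of them uses the replica method.

## 2 Model

### 2.1 A dense associative memory on finite alphabets

Memories are words in $\mathcal A^N$, and visible configurations are words in $\mathcal B^N$, where $\mathcal A$ and $\mathcal B$ are finite. We fix a prior $p$ on $\mathcal A$ and a channel $W(b|a)$, and we make three assumptions throughout:

1. $|\mathcal A|\ge2$, and $p_a>0$ for all $a$;
2. $W(b|a)>0$ for all $a,b$;
3. the rows $W(\cdot|a)$ are distinct.

The second says that the temperature is positive. The third is necessary for memories to be identifiable.

For a word $w\in\mathcal A^N$, let $W_w(x)=\prod_iW(x_i|w_i)$. Following the construction in [6, Chapter 4], consider an RBM whose hidden layer is one categorical variable $\mu\in\{1,\dots,P\}$. Given memories $\boldsymbol\xi=(\xi^1,\dots,\xi^P)$, its Gibbs distribution is $W_{\xi^\mu}(x)/P$, and its visible layer follows

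$$
\mathrm P(x\mid\boldsymbol\xi)=\frac{u(x)}P,\qquad u(x)=\sum_{\mu=1}^PW_{\xi^\mu}(x).
$$

If both alphabets are $\{\pm1\}$ and $W(b|a)\propto e^{\beta ab}$, then $u(x)\propto\sum_\mu e^{\beta\xi^\mu\cdot x}$. This is the exponential Hopfield network of [3].

### 2.2 Teacher-student setting

Fix $R>0$ and $\alpha>0$, and set

$$
P=\lceil e^{RN}\rceil,\qquad M=\lceil Pe^{\alpha N}\rceil .
$$

The teacher has memories $\xi^{*1},\dots,\xi^{*P}$ with i.i.d. entries of law $p$, and we call their sum $u^*=\sum_\mu W_{\xi^{*\mu}}$. It generates a dataset $\mathcal D$ of $M$ independent examples from $u^*/P$, without revealing which memory produced which example.

The student is on the Nishimori line. It knows $p$, $W$ and $P$, and draws its memories $\boldsymbol\xi$ from the posterior given $\mathcal D$. We measure its performance by the fraction of memories that it reproduces exactly,

$$
\mathcal O=\frac1P\,\#\big\{\mu:\ \xi^{*\mu}\in\{\xi^1,\dots,\xi^P\}\big\}.
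$$

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy and $I$ for mutual information. The *Shannon rate* $R_{\rm S}$ is the mutual information between the input and output of $W$ under the prior $p$.

## 3 Results and discussion

### 3.1 The learning threshold

For $s\in(0,1]$, define

$$
q_s(b)=\Big(\sum_ap_aW(b|a)^s\Big)^{1/s},\qquad
\Gamma_s(\lambda)=\sum_ap_a\log\sum_b\frac{W(b|a)^{1+\lambda}}{q_s(b)^\lambda}.
$$

Let $\psi_a\in\mathbb R^{\mathcal B}$ have entries $W(b|a)/\sqrt{q_s(b)}$. Call weights $\omega_a>0$ *admissible* if $\sum_ap_a\log\omega_a=0$. For $\theta\in(0,1]$, define

$$
\Sigma_{s,\omega}=\sum_ap_a\omega_a\,\psi_a\psi_a^{\mathsf T},\qquad
\Lambda_s(\theta)=\inf_{\omega\text{ admissible}}\log\operatorname{tr}\Sigma_{s,\omega}^{\,\theta}.
$$

The entrywise and spectral exponents are

$$
E_1(s)=\max_{0\le\lambda\le1}\Big\{\frac{\lambda R}s-\Gamma_s(\lambda)\Big\},\qquad
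E_2(s)=\frac Rs-R+\sup_{0<\theta\le1}\frac{R-\Lambda_s(\theta)}\theta .
$$

The threshold and the *learning capacity* are

$$
\alpha_{\rm c}(R)=\inf_{0<s\le1}\max\{E_1(s),E_2(s)\},\tag{1}
$$

$$
R_{\rm L}=\inf_{t\in\mathbb R^{\mathcal A}}\Big\{\log\max_J\sum_{a\in J}e^{t_a}-\sum_ap_at_a\Big\},\tag{2}
$$

where $J$ ranges over the sets of letters whose rows $W(\cdot|a)$ are linearly independent.

**Theorem 1.** *Under Assumptions 1–3, the following hold as $N\to\infty$.*

1. *If $\alpha<\alpha_{\rm c}(R)$, then $I(\xi^{*1};\mathcal D)\to0$. If moreover $R<H(p)$, every estimator that outputs $P$ words reproduces a vanishing expected fraction of the teacher's memories.*
2. *If $R<R_{\rm L}$ and $\alpha>\alpha_{\rm c}(R)$, then $\mathcal O\to1$ in probability.*
3. *The function $\alpha_{\rm c}$ is bounded on $(0,R_{\rm L}]$ and infinite for $R>R_{\rm L}$.*

Thus, for $R<R_{\rm L}$, learning takes $e^{N(R+\alpha_{\rm c}(R))+o(N)}$ examples, and the transition is all-or-nothing. Below the threshold, the whole dataset carries $o(1)$ nats about a given memory. Above it, the student recovers all $N$ entries of almost every memory.

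The three variational parameters can be read as follows.

- The parameter $s$ describes the background against which a memory must be seen. The sum $u^*(x)$ is the partition function of a random energy model [14, 5], with typical size $\min_se^{NR/s}\prod_iq_s(x_i)$. A minimizer $s<1$ corresponds to the condensed phase.
- The parameter $\lambda$ selects the informative examples. For $\lambda<1$, they are the ones that lie close enough to their memory to stand out from the background.
- The parameter $\theta$ selects the informative directions. For $\theta<1$, the strongest directions are too few to separate $P$ memories, so the student must wait for weaker ones to emerge from the noise.

Admissible weights change a typical memory only by a factor $e^{o(N)}$. Every choice of $\omega$ therefore gives a valid lower bound, and Eq. (1) uses the best one.

### 3.2 The learning capacity

**Corollary 2.** *Under Assumptions 1–3:*

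1. *$\alpha_{\rm c}(R)=0$ for $R<R_{\rm S}$, and $\alpha_{\rm c}(R)>0$ for $R>R_{\rm S}$.*
2. *$R_{\rm S}\le R_{\rm L}\le\min\{H(p),\log\operatorname{rank}W\}$, with $R_{\rm L}=H(p)$ if the rows of $W$ are linearly independent.*
3. *If $|\mathcal B|=2$, then $R_{\rm L}=h(\bar p)$, where $\bar p=\max\{1/2,\max_ap_a\}$.*

The Shannon rate marks the point where missing labels become exponentially costly, in line with the Gaussian transition of [11]. Learning remains possible up to $R_{\rm L}$, which does not depend on the strength of the noise. For example, a channel with independent rows can be arbitrarily close to useless and still allow learning at every rate below $H(p)$. Beyond $R_{\rm L}$, no exponential number of examples is enough.

### 3.3 The binary exponential Hopfield network

Take uniform $\pm1$ memories and $W(b|a)=(1+tab)/2$, with $t=\tanh\beta\in(0,1)$. Then $R_{\rm S}=\log2-h(\frac{1-t}2)$ and $R_{\rm L}=\log2$. Define

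$$
R_1=\frac{(1+t)^2\log(1+t)+(1-t)^2\log(1-t)}{2(1+t^2)},\qquad R_2=h\Big(\frac{t^2}{1+t^2}\Big).
$$

**Corollary 3.** *For this network, $R_{\rm S}\le R_1\le R_2$ and*

$$
\alpha_{\rm c}(R)=\begin{cases}
0,&R\le R_{\rm S},\\[2pt]
v\log\frac{2v}{1-t}+(1-v)\log\frac{2(1-v)}{1+t},&R_{\rm S}\le R\le R_1,\\[2pt]
R-\log(1+t^2),&R_1\le R\le R_2,\\[2pt]
2h^{-1}(R)\log(1/t),&R_2\le R<\log2.
\end{cases}
$$

*Here $v$ solves $(1-v)\log(1+t)+v\log(1-t)=R$, and $h^{-1}$ takes values in $[0,1/2]$.*

These regimes refine the distinction between prototypes and features made in [2, 6]. In the first, a typical example is a prototype of its memory. In the second, the student relies on rare prototypes with an unusually small fraction $v$ of flipped spins. In the third, it accumulates weak evidence from many examples. In the fourth, it relies on the $k$-body correlations with $\binom Nk\approx P$, which is the lowest order with enough correlations to separate the memories.

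### 3.4 Structure of the proof

Below the threshold, we approximate $u^*$ by a function of entropy $o(P)$. The covering argument of Yang and Barron [15] then bounds the information in the data (Appendix B).

Above the threshold, the densities of the teacher and the student are close, and we must deduce that their memories agree. Appendix D does so when prototypes are available. Otherwise, Appendix E filters the densities into sums of nearly orthogonal product vectors. This step borrows the typical-subspace argument used for pure-state quantum channels [16]. Locating components as peaks of a filtered density also appears in [17].

Memories of atypical composition are few, but their signal need not be small. We neutralize them with the blowing-up method [18], without having to learn them.

## 4 Conclusion

We have determined the exponent of the number of examples needed to learn a DAM with exponentially many i.i.d. memories, for every positive finite channel with distinct rows. For these models, this answers the question on exponential teacher-student settings raised in [6].

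The theorem does not describe the window $\alpha=\alpha_{\rm c}(R)$, recovery at $R=R_{\rm L}$, or superexponential datasets. It does not cover channels with zeros or continuous units, including the spherical DAM of [6]. Finally, it concerns a student that samples the exact posterior. Whether gradient-based training reaches the same threshold remains open.

## Appendix A. Conventions and the learning capacity

The constants $c,C>0$ do not depend on $N$ and may change from line to line. We write w.h.p. for "with probability tending to one". We use the Hoeffding, Chernoff, Bernstein and bounded-differences inequalities [21], and the method of types [22].

Single-letter functions extend to words by products, and vectors by tensor products. Thus $\psi(w)=W_w/\sqrt{q_s}$ and

$$
\sum_wp(w)\,\omega(w)\,\psi(w)\psi(w)^{\mathsf T}=\Sigma_{s,\omega}^{\otimes N}.
$$

The symbol $\mathbb E_w$ denotes an average over a fresh word with law $p^{\otimes N}$.

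A word is *typical*, written $w\in\mathcal T$, if each letter frequency is within $N^{-1/3}$ of $p_a$. Then $p(\mathcal T^c)\le2|\mathcal A|e^{-2N^{1/3}}$. For fixed $s$, $\lambda$ and admissible $\omega$, uniformly on $\mathcal T$,

$$
p(w)=e^{-NH(p)+o(N)},\qquad \omega(w)=e^{o(N)},\qquad
\sum_xW_w(x)\Big(\frac{W_w(x)}{q_s(x)}\Big)^\lambda=e^{N\Gamma_s(\lambda)+o(N)}.\tag{3}
$$

We write $u^*_{\rm at}$ and $u_{\rm at}$ for the contributions of the atypical memories to $u^*$ and $u$.

Since $\min\{1,y\}\le y^s$ and $\mathbb E_wW_w(x)^s=q_s(x)^s$, for every $x$ and $m>0$ we have

$$
\Pr\big(u^*(x)>m\big)\le P\,\mathbb E_w\min\{1,W_w(x)/m\}\le P\,\big(q_s(x)/m\big)^s.\tag{4}
$$

We also use that a ball of radius $e^{CN}$ in dimension $k$ has a net of mesh $e^{-CN}$ with $e^{O(Nk)}$ points.

**Lemma 4.** *$|\Lambda_s(\theta)-R_{\rm L}|\le C\theta$, uniformly in $s,\theta\in(0,1]$.*

*Proof.* Given $\omega$, scan the letters by decreasing weight, and keep a letter when its row is independent of those already kept. The resulting greedy basis $J$ maximizes $\sum_{a\in J}\omega_a^\theta$ among independent sets. Let $\Sigma_J=\sum_{a\in J}\omega_a\psi_a\psi_a^{\mathsf T}$.

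Each omitted $\psi_{a'}$ is a combination, with bounded coefficients, of the $\psi_a$ with $a\in J$ and $\omega_a\ge\omega_{a'}$. By Cauchy–Schwarz, $c\Sigma_J\preceq\Sigma_{s,\omega}\preceq C\Sigma_J$.

Because $\min W\le q_s\le1$, the Gram matrix of $(\psi_a)_{a\in J}$ has its spectrum in $[c,C]$. The ordered nonzero eigenvalues of $\Sigma_J$ are therefore within constant factors of the ordered weights $(\omega_a)_{a\in J}$. Hence

$$
\operatorname{tr}\Sigma_{s,\omega}^\theta=e^{O(\theta)}\max_J\sum_{a\in J}\omega_a^\theta .
$$

Substitute $t=\theta\log\omega$, and note that the expression in Eq. (2) is unchanged when a constant is added to $t$. ∎

If $R>R_{\rm L}$, Lemma 4 gives $E_2(s)=\infty$ for every $s$. If $R\le R_{\rm L}$, both $E_1(1)$ and $E_2(1)$ are bounded above, and $E_1\ge0$ always. This proves part 3 of Theorem 1. Taking $t=\log p$ in Eq. (2) shows that $R_{\rm L}\le H(p)$.

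## Appendix B. Below the threshold

Let $m_s(x)=e^{NR/s}q_s(x)$. We first bound the background from below.

**Lemma 5.** *For every $\delta>0$ there is a finite set $\mathcal S\subset(0,1]$ such that, except with probability $\exp(-e^{cN})$,*

$$
u^*(x)\ge e^{-\delta N}\min_{s\in\mathcal S}m_s(x)\qquad\text{for all }x.
$$

*Proof.* Let $Q$ be the letter frequencies of $x$. For a conditional law $U(a|b)$, put

$$
K(U)=\sum_bQ_b\,\mathrm{KL}\big(U(\cdot|b)\,\|\,p\big),\qquad G(U)=\sum_{a,b}Q_bU(a|b)\log W(b|a).
$$

The Gibbs variational principle gives $\max_U\{G+(R-K)/s\}=N^{-1}\log m_s(x)$. The function $K$ is convex, and $U=p$ satisfies $K<R$. Lagrange duality, with multiplier $1/s-1$, therefore gives

$$
\max_{U:\,K(U)\le R}\{G+R-K\}=\inf_{0<s\le1}N^{-1}\log m_s(x).
$$

Mix the maximizer with $p$, using a small fixed weight, and round it to a conditional type. By uniform continuity, this gives a $U$ with $K(U)\le R-c$ whose objective is within $\delta/3$ of the maximum, uniformly in $Q$.

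The number of memories with conditional type $U$ given $x$ is binomial with mean $e^{N(R-K)+o(N)}\ge e^{cN/2}$. Each of them contributes $e^{NG}$ to $u^*(x)$. A Chernoff bound and a union bound over $x$ prove the claim with $\delta/2$ in place of $\delta$ and with the infimum over all $s$.

Finally, $R/s\to\infty$ as $s\to0$, so the infimum can be restricted to a fixed compact interval. A finite grid approximates it within $\delta/2$, uniformly in $Q$. ∎

**Proof of Theorem 1, part 1.** Fix $\alpha<\alpha'<\alpha_{\rm c}(R)$, let $\delta=(\alpha'-\alpha)/2$, and take $\mathcal S$ from Lemma 5. For each $s\in\mathcal S$, we construct a function $\hat u_s$ of the teacher's memories, with entropy $o(P)$, such that

$$
u^*-\hat u_s=y+y',\qquad \mathbb E\sum_x\Big(|y(x)|+\frac{y'(x)^2}{m_s(x)}\Big)\le Pe^{-\alpha'N+o(N)}.\tag{5}
$$

We may use the atypical memories freely. Their positions and values have entropy at most $P[h(p(\mathcal T^c))+p(\mathcal T^c)N\log|\mathcal A|]=o(P)$. By Eq. (1), one of two cases holds.

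*Case $E_1(s)>\alpha'$.* Choose $\lambda\in[0,1]$ with $\lambda R/s-\Gamma_s(\lambda)>\alpha'$, and set

$$
\hat u_s=u^*_{\rm at}+P\,\mathbb E_w\big[1_{\mathcal T}(w)\,W_w1\{W_w\le m_s\}\big].
$$

Let $y$ be the sum of $W_w1\{W_w>m_s\}$ over the typical memories. Then $y'$ is a centered sum of $P$ independent terms. Both $W_w1\{W_w>m_s\}$ and $W_w^21\{W_w\le m_s\}/m_s$ are at most $W_w(W_w/m_s)^\lambda$. Eq. (3) now gives Eq. (5).

*Case $E_2(s)>\alpha'$.* Choose $\theta$, an admissible $\omega$ and $\epsilon>0$ such that $Z=\operatorname{tr}\Sigma_{s,\omega}^\theta$ satisfies

$$
\frac Rs-R+\frac{R-\epsilon-\log Z}\theta>\alpha'.
$$

Let $\Pi_0$ project on the eigenspaces of $\Sigma_{s,\omega}^{\otimes N}$ with eigenvalue above $\sigma=(Z^Ne^{\epsilon N}/P)^{1/\theta}$. Its rank is at most $Pe^{-\epsilon N}$. The remaining eigenvalues sum to at most $\sigma^{1-\theta}Z^N\le P\sigma$, so

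$$
\mathbb E_w\,1_{\mathcal T}\|(1-\Pi_0)\psi(w)\|^2\le P\sigma e^{o(N)}.
$$

Let $g$ be the sum of $\Pi_0\psi(w)$ over the typical memories, rounded to a net of mesh $e^{-CN}$ with $C$ large. It has entropy $O(NPe^{-\epsilon N})$. Set

$$
\hat u_s=u^*_{\rm at}+\sqrt{q_s}\,\big(g+P\,\mathbb E_w[1_{\mathcal T}(1-\Pi_0)\psi(w)]\big),\qquad y=0 .
$$

By independence, $\mathbb E\sum_xy'^2/m_s\le e^{-NR/s+o(N)}P^2\sigma$, which gives Eq. (5).

*Conclusion.* At each $x$, use the $\hat u_s$ whose $s\in\mathcal S$ minimizes $m_s(x)$. Clip the result to $[P(\min W)^N,P]$, an interval that contains $u^*(x)$, and call it $\hat u$. Clipping can only decrease

$$
\ell(x)=\min\big\{|u^*-\hat u|,\ (u^*-\hat u)^2/u^*\big\}.
$$

Distinguishing whether $|y|\ge|y'|$ shows that $\ell\le2|y|+4y'^2/u^*$. Lemma 5 and Eq. (5) then give $\mathbb E\sum_x\ell\le Pe^{-(\alpha'-\delta)N+o(N)}$. The failure event of Lemma 5 contributes negligibly because $\ell\le P$.

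For $\log z\ge-CN$, we have $z-1-\log z\le C'N\min\{|z-1|,(z-1)^2\}$. Apply this with $z=\hat u/u^*$ to get

$$
\mathrm{KL}\Big(\frac{u^*}P\,\Big\|\,\frac{\hat u}{\sum_x\hat u}\Big)\le\frac1P\sum_x\Big(u^*\log\frac{u^*}{\hat u}-u^*+\hat u\Big)\le\frac{C'N}P\sum_x\ell .
$$

Conditioning on $\hat u$, we obtain

$$
I(\boldsymbol\xi^*;\mathcal D)\le H(\hat u)+Me^{-(\alpha'-\delta)N+o(N)}=o(P).
$$

The memories are independent and exchangeable given $\mathcal D$, so $P\,I(\xi^{*1};\mathcal D)\le I(\boldsymbol\xi^*;\mathcal D)$. This proves the first claim.

A list of $P$ words independent of $\xi^{*1}$ contains it with probability at most $p(\mathcal T^c)+Pe^{-NH(p)+o(N)}$, which vanishes when $R<H(p)$. Pinsker's inequality transfers this bound to lists computed from $\mathcal D$. ∎

## Appendix C. Tools for recovery

In Appendices C–E, we assume $R<H(p)$. The pair $(\boldsymbol\xi^*,\boldsymbol\xi)$ is exchangeable. In particular, the student's memories are also i.i.d. from the prior, and Eq. (4) holds for $u$.

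Write $d^2(u,u')=\sum_x(\sqrt u-\sqrt{u'})^2$.

**Lemma 6.** *W.h.p., $d^2(u^*,u)\le4N\log|\mathcal A|\cdot Pe^{-\alpha N}$.*

*Proof.* Let $\pi$ be the prior on configurations of memories, and $\mathrm P_v$ the law of $\mathcal D$ given the configuration $v$. The marginal law of $\mathcal D$ is at least $\sqrt{\pi(v)\mathrm P_v\,\pi(v')\mathrm P_{v'}}$. Hence

$$
\Pr(\boldsymbol\xi^*=v,\boldsymbol\xi=v')\le\sqrt{\pi(v)\pi(v')}\sum_{\mathcal D}\sqrt{\mathrm P_v\mathrm P_{v'}}
\le\sqrt{\pi(v)\pi(v')}\;e^{-Md^2(u_v,u_{v'})/2P}.
$$

Sum over the pairs that violate the bound, using $(\sum_v\sqrt{\pi(v)})^2\le|\mathcal A|^{NP}$. ∎

Call a deterministic sequence *negligible* if it is $O(PN^{-k})$ for every $k$. Call a deterministic finite set *small* if the logarithm of its size is negligible. A product of finitely many small sets is small, and so is the set of all lists of words up to a negligible length. W.h.p., each network has at most $Pe^{-N^{1/3}}$ atypical memories, so their list lies in a small set.

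The next lemma lets us treat an element of a small set as independent of the memories.

**Lemma 7.** *Let $\mathcal F$ be small. For each $z\in\mathcal F$, let $\mathcal E_z$ be a set of words and $F_z$ a map from words to a Euclidean space. There are a negligible $k_N$ and a small set $\mathcal G$ such that, w.h.p., for all $z\in\mathcal F$ and for either network:*

1. *at most $2Pp(\mathcal E_z)+k_N$ memories lie in $\mathcal E_z$;*
2. *the sum of $F_z$ over the memories is within $(2P\,\mathbb E_w\|F_z(w)\|^2)^{1/2}$ of $\mathcal G$.*

*Proof.* Let $\Omega$ be a set of configurations with probability at least $1/2$. Let $X$ be the least number of memories that must be replaced to enter $\Omega$. The bounded-differences inequality bounds each tail of $X-\mathbb EX$ at distance $y$ by $e^{-2y^2/P}$. Since $\Pr(X=0)\ge1/2$, it follows that $\mathbb EX\le\sqrt P$. Thus

$$
X\le k_N:=\sqrt P+\sqrt{P(\log|\mathcal F|+N)}
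$$

w.h.p., simultaneously for any $2|\mathcal F|$ such sets.

For the first claim, let $\Omega$ be the event that at most $2Pp(\mathcal E_z)$ memories lie in $\mathcal E_z$. For the second, let it be the event that $\|\sum_\mu F_z(\xi^\mu)-P\,\mathbb E_wF_z\|^2\le2P\,\mathbb E_w\|F_z\|^2$. Both have probability at least $1/2$ by Markov's inequality. Take $\mathcal G$ to consist of the vectors $P\,\mathbb E_wF_z$, plus at most $k_N$ values of $F_z$, minus at most $k_N$ values of $F_z$. ∎

**Regular memories.** Choose $\gamma,\kappa>0$ such that a Hamming ball of radius $2\gamma N$ has at most $e^{\kappa N}$ words and $R+2\kappa<H(p)$.

- Two typical words are *near* if their distance is at most $\gamma N$, and *far* otherwise.
- A typical memory is *crowded* if another typical memory of the same network lies within distance $2\gamma N$.
- A memory is *regular* if it is typical, not crowded, and not near a crowded memory of the other network.

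A regular memory is near at most one memory of the other network.

The expected number of crowded memories is at most $P^2e^{-N(H(p)-\kappa)+o(N)}$. The expected number of words near them is at most $e^{\kappa N}$ times larger, so it is still $o(P)$. Uncrowded typical memories are distinct words. Hence, w.h.p., all but $o(P)$ memories of each network are regular.

We also note that the words near some memory have total probability at most $2Pe^{-N(H(p)-\kappa)+o(N)}=o(1)$.

## Appendix D. Recovery from prototypes

**Proposition 8.** *Suppose that $R<H(p)$ and that, for some $s\in(0,1]$ and $\lambda\ge0$,*

$$
\Gamma_s'(\lambda)>R/s\qquad\text{and}\qquad D:=\lambda\Gamma_s'(\lambda)-\Gamma_s(\lambda)<\alpha .
$$

*Then $\mathcal O\to1$ in probability.*

*Proof.* Write $q=q_s$, and define the tilted channel $V(b|a)\propto W(b|a)^{1+\lambda}q(b)^{-\lambda}$. Its rows are positive and distinct. Choose $\epsilon>0$ with $\Gamma_s'(\lambda)\ge R/s+3\epsilon$ and $D+\lambda\epsilon<\alpha$. Put $m=e^{N(R/s+\epsilon)}q$ and

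$$
Y(w)=\big\{x:\ |N^{-1}\log(W_w(x)/q(x))-\Gamma_s'(\lambda)|\le\epsilon\big\}.
$$

For typical $w$, Hoeffding's inequality gives $V_w(Y(w))\to1$ uniformly. On $Y(w)$,

$$
W_w\ge e^{\epsilon N}m,\qquad V_w\le e^{N(D+\lambda\epsilon)+o(N)}W_w.\tag{6}
$$

Given both networks, choose a teacher memory $w$ uniformly and draw $x\sim V_w$. W.h.p., $w$ is regular and $x\in Y(w)$. The limits below are in probability.

*Step 1: $u(x)/W_w(x)\to1$.* The other teacher memories are independent of $(w,x)$. By Eq. (4), their total contribution is w.h.p. at most $m(x)$, so $u^*(x)/W_w(x)\to1$.

Fix $\eta>0$. By Eq. (6), the conditional probability that $w\in\mathcal T$, $x\in Y(w)$ and $|u(x)/u^*(x)-1|>\eta$ is at most

$$
\frac{e^{N(D+\lambda\epsilon)+o(N)}}P\sum_xu^*\,1\{|u/u^*-1|>\eta\}\le C_\eta\,\frac{e^{N(D+\lambda\epsilon)+o(N)}}P\,d^2(u^*,u).
$$

This vanishes by Lemma 6.

*Step 2: atypical student memories do not contribute.* Let $z$ be their list, which determines $u_{\rm at}$, and set

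$$
\mathcal E_z=\{w':V_{w'}(u_{\rm at}>m)>1/N\}.
$$

Eq. (4) and Markov's inequality give $\mathbb E\,p(\mathcal E_z)\le2Ne^{-s\epsilon N}$. By Lemma 7, w.h.p. $w\notin\mathcal E_z$. Therefore $u_{\rm at}(x)/W_w(x)\to0$.

*Step 3: far student memories do not contribute.* For a fixed typical $w$, let

$$
f_w(w')=\sum_{x\in Y(w)}V_w(x)\min\{1,W_{w'}(x)/W_w(x)\}
$$

when $w'$ is typical and far from $w$, and $f_w(w')=0$ otherwise. Eqs. (4) and (6) give $P\,\mathbb E_{w'}f_w(w')\le e^{-cN}$.

Each term is also exponentially small. For typical words, $W_{w'}/W_w=e^{o(N)}(V_{w'}/V_w)^{1/(1+\lambda)}$. With $k=1/(2+2\lambda)$, the bound $\min\{1,y\}\le\sqrt y$ gives

$$
f_w(w')\le e^{o(N)}\sum_xV_w(x)^{1-k}V_{w'}(x)^k\le e^{-cN}.
$$

The last inequality holds because the sum factorizes, and each differing coordinate contributes a factor at most $1-c$.

By Bernstein's inequality and a union bound, w.h.p. $\sum_\nu f_w(\xi^\nu)\le e^{-cN}$ for all typical $w$. Since $\min\{1,\cdot\}$ is subadditive, the far memories contribute $o(1)$ to $u(x)/W_w(x)$.

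*Step 4: the remaining memory equals $w$.* By Steps 1–3 and regularity, w.h.p. there is exactly one student memory $w'$ near $w$, and $W_{w'}(x)/W_w(x)\to1$.

Suppose that $w'_i\ne w_i$. Condition on both networks, on $w$, and on all coordinates of $x$ except $x_i$. The rows of $W$ are not proportional. Hence $\log(W_{w'}(x)/W_w(x))$ takes two values at least $c$ apart, each with probability at least $c$. It is therefore at least $c/2$ in absolute value with conditional probability at least $c$. It follows that $\Pr(w'\ne w)\to0$, so $\mathbb E\,\mathcal O\to1$. ∎

## Appendix E. Recovery from features

We now prove part 2 of Theorem 1. Recall that $R<R_{\rm L}\le H(p)$. Choose $s$ and $\delta>0$ such that

$$
\alpha>\max\{E_1(s),E_2(s)\}+5\delta,
$$

and drop the subscript $s$.

### E.1 The case without prototypes

Let $\rho=R/s+\delta$, and recall that $\Gamma$ is convex with $\Gamma(0)=0$.

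Suppose that $\Gamma'(1)\ge\rho$, and take the least $\lambda\in[0,1]$ with $\Gamma'(\lambda)\ge\rho$. Then $\lambda\Gamma'(\lambda)-\Gamma(\lambda)\le E_1(s)+\delta<\alpha$, so Proposition 8 applies. It also applies if $\Gamma'(\lambda)=\rho$ for some $\lambda>1$ with $\lambda\rho-\Gamma(\lambda)<\alpha$.

In all remaining cases, there is a $\lambda\ge1$ with $\lambda(\rho+\delta)-\Gamma(\lambda)\ge\alpha$. Indeed, this is immediate if $\Gamma'$ reaches $\rho$, and it holds for large $\lambda$ if $\Gamma'<\rho$ everywhere. We assume this from now on.

Put $m=e^{N(R/s+2\delta)}q$ and $\psi^>(w)=\psi(w)1\{W_w>m\}$. Since $\lambda\ge1$, Eq. (3) gives, for typical $w$,

$$
\sum_xW_w1\{W_w>m\}\le e^{-\alpha N+o(N)},\qquad
\|\psi^>(w)\|^2\le e^{N(R/s+2\delta-\alpha)+o(N)}.\tag{7}
$$

### E.2 The filter

For small $\epsilon>0$, maximize

$$
\frac{R+2\epsilon-\log\operatorname{tr}\Sigma_\omega^\theta}{\theta}\tag{8}
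$$

over $\theta\in(0,1]$ and admissible $\omega$. By Lemma 4 and $R<R_{\rm L}$, we may restrict to $\theta\ge\theta_0>0$, where $\theta_0$ does not depend on small $\epsilon$. Moreover, the largest eigenvalue of $\Sigma_\omega$ diverges when $\omega$ leaves every compact set of admissible weights. A maximizer $(\theta,\omega)$ therefore exists.

Fix $\epsilon$ so small that $4\epsilon/\theta_0\le s\delta$. All matrices below act on the span of the $\psi_a$, or on its tensor power, and vanish on the orthogonal complement. Define

$$
\Sigma=\Sigma_\omega,\qquad Z=\operatorname{tr}\Sigma^\theta,\qquad
\varrho=\Sigma^\theta/Z,\qquad \phi_a=\sqrt{\omega_a/Z}\;\Sigma^{(\theta-1)/2}\psi_a,
$$

so that $\sum_ap_a\phi_a\phi_a^{\mathsf T}=\varrho$. Let $S=-\operatorname{tr}\varrho\log\varrho$. Optimality in Eq. (8) has two consequences.

First, the derivative of $\log Z$ in $\log\omega_a$ is $\theta p_a\|\phi_a\|^2$. Stationarity under the constraint makes $\|\phi_a\|$ independent of $a$, so every $\phi_a$ is a unit vector. No two of them are proportional. Hence

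$$
|\langle\phi(w),\phi(w')\rangle|\le(1-c)^{\#\{i:\,w_i\ne w_i'\}}.\tag{9}
$$

Second, the derivative of Eq. (8) in $\theta$ is $(S-R-2\epsilon)/\theta^2$. Thus $S\ge R+2\epsilon$, with equality unless $\theta=1$.

We use two spectral projections of $\varrho^{\otimes N}$:

- $\Pi$, on the eigenvalues in $[e^{-N(S+\epsilon)},e^{-N(S-\epsilon)}]$;
- $\Pi_0$, on the eigenvalues above $e^{-N(R-\epsilon)}$.

Then $\Pi\Pi_0=0$ and $\operatorname{rank}\Pi_0\le Pe^{-\epsilon N}$.

The squared coordinates of $\phi(w)$ in the product eigenbasis form a product probability measure. Under this measure, minus the logarithm of the eigenvalue is a sum of independent bounded variables. Its mean is $NS+o(N)$ for typical $w$, so Hoeffding's inequality gives

$$
\|(1-\Pi)\phi(w)\|\le e^{-cN}.\tag{10}
$$

Let $k=(1-\theta)/\theta$, and define

$$
T=Z^{-N/2\theta}\,\Pi\,(\varrho^{\otimes N})^{-k/2},\qquad \tau=Z^{-N/\theta}e^{Nk(R+3\epsilon)}.
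$$

We have $\|T\|^2\le\tau$, because either $k=0$ or $S=R+2\epsilon$. Also $N^{-1}\log\tau=(R-\log Z)/\theta-R+3k\epsilon\le E_2(s)-R/s+\delta$. Therefore

$$
\tau\,e^{N(R/s+2\delta-\alpha)}\le e^{-2\delta N}.\tag{11}
$$

Since $\psi(w)=\omega(w)^{-1/2}Z^{N/2\theta}(\varrho^{\otimes N})^{k/2}\phi(w)$, every typical $w$ satisfies

$$
\Phi(w):=T\psi(w)=\omega(w)^{-1/2}\,\Pi\phi(w),\qquad
\tau\|(1-\Pi_0)\psi(w)\|^2\le e^{4k\epsilon N+o(N)}\le e^{s\delta N+o(N)}.\tag{12}
$$

Set $\Phi=0$ outside $\mathcal T$. Then

$$
\|\Phi(w)\|=e^{o(N)}\ \text{ on }\mathcal T,\qquad
P\,\|\mathbb E_w\Phi\Phi^{\mathsf T}\|\le Pe^{o(N)}\|\Pi\varrho^{\otimes N}\Pi\|\le e^{-\epsilon N+o(N)}.\tag{13}
$$

### E.3 Comparing the filtered networks

For a map $F$ on typical words, let $\Delta[F]$ be its sum over the typical teacher memories minus its sum over the typical student memories.

**Lemma 9.** *There is a small set $\mathcal G$ such that, w.h.p.,*

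$$
\Delta[\Phi]=g+r,\qquad g\in\mathcal G,\qquad \|r\|^2\le Pe^{-cN}.
$$

*Proof.* Obtain $\tilde u^*$ and $\tilde u$ from $u^*$ and $u$ by replacing $W_w$ with $W_w1\{W_w\le m\}$ for each typical memory. By Eq. (7), Lemma 6 and the triangle inequality for $d$, w.h.p.

$$
d^2(\tilde u^*,\tilde u)\le Pe^{-\alpha N+o(N)}.
$$

Let $z$ be the pair of lists of atypical memories, which w.h.p. lies in a small set. It determines

$$
\mathcal K=\{x:\ u^*_{\rm at}(x)>m(x)\ \text{ or }\ u_{\rm at}(x)>m(x)\}.
$$

By Eq. (4), $\Pr(x\in\mathcal K)\le4e^{-2s\delta N}$ for every $x$.

The truncated typical terms at $x$ are independent and lie in $[0,m(x)]$. Their total mean is at most $m(x)$, again by Eq. (4). A Chernoff bound and a union bound show that, w.h.p., $\tilde u^*$ and $\tilde u$ are at most $N^2m$ throughout $\mathcal K^c$.

Using $(\tilde u^*-\tilde u)^2\le4N^2m(\sqrt{\tilde u^*}-\sqrt{\tilde u})^2$ on $\mathcal K^c$, together with Eq. (11), we get

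$$
r_0:=T\,1_{\mathcal K^c}\frac{\tilde u^*-\tilde u}{\sqrt q},\qquad \|r_0\|^2\le Pe^{-2\delta N+o(N)}.
$$

Define $F_z(w)=T1_{\mathcal K}(1-\Pi_0)\psi(w)+T1_{\mathcal K^c}\psi^>(w)$ on $\mathcal T$, and $F_z=0$ elsewhere. Expanding $r_0$ and using $T\Pi_0=0$ gives the identity

$$
\Delta[\Phi]=r_0-T1_{\mathcal K^c}\frac{u^*_{\rm at}-u_{\rm at}}{\sqrt q}-T1_{\mathcal K^c}\Delta[\Pi_0\psi]+\Delta[F_z].
$$

We treat its last three terms in turn.

The first is a function of $z$, so it lies in a small set.

In the second, $\Delta[\Pi_0\psi]$ has norm at most $e^{CN}$ and lies in a fixed space of dimension at most $Pe^{-\epsilon N}$. Rounding it to a net puts this term within distance $1$ of a small set.

For the third, average over $z$ and an independent word $w$. Eqs. (7), (11) and (12) give

$$
\mathbb E\,\mathbb E_w\|F_z(w)\|^2\le e^{o(N)}\big(e^{-2s\delta N}e^{s\delta N}+e^{-2\delta N}\big).
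$$

So w.h.p. the realized $z$ satisfies $\mathbb E_w\|F_z\|^2\le e^{-cN}$. Lemma 7, applied to both networks, puts $\Delta[F_z]$ within distance $\sqrt P\,e^{-cN}$ of a small set. Adding the terms proves the lemma. ∎

### E.4 Matching the memories

We test $\Delta[\Phi]$ against $\Phi(w)$. By Eq. (10), typical words satisfy

$$
\langle\Phi(w),\Phi(w')\rangle=\frac{\langle\phi(w),\phi(w')\rangle}{\sqrt{\omega(w)\omega(w')}}+O(e^{-cN}).\tag{14}
$$

By Eq. (9), this is $O(e^{-cN})$ for far pairs. For a fixed $w$, the sum over the far memories of either network has variance at most $e^{-cN}$, by Eq. (13). The two sums have the same mean. Bernstein's inequality and a union bound show that, w.h.p., for all typical $w$,

$$
\langle\Phi(w),\Delta[\Phi]\rangle=\sum_{\xi^{*\mu}\text{ near }w}\langle\Phi(w),\Phi(\xi^{*\mu})\rangle-\sum_{\xi^\nu\text{ near }w}\langle\Phi(w),\Phi(\xi^\nu)\rangle+O(e^{-cN}).\tag{15}
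$$

Next, we show that both terms of Lemma 9 are invisible at most memories.

*The term $r$.* We use the matrix Chernoff inequality [20]. For independent positive semidefinite $n\times n$ matrices $X_\mu$ with norms at most $L$ and $\|\sum\mathbb EX_\mu\|\le\zeta$, it states that

$$
\Pr\Big(\Big\|\sum_\mu X_\mu\Big\|\ge y\Big)\le n\,(e\zeta/y)^{y/L}\qquad(y\ge e\zeta).
$$

Apply it with $X_\mu=\Phi(\xi^\mu)\Phi(\xi^\mu)^{\mathsf T}$, $n=|\mathcal B|^N$, $L=e^{o(N)}$ and $y=NL$. By Eq. (13), w.h.p.

$$
\sum_\mu\langle\Phi(\xi^\mu),r\rangle^2\le e^{o(N)}\|r\|^2\le Pe^{-cN}.
$$

The same holds for the teacher. Thus $\langle\Phi(w),r\rangle=O(e^{-cN})$ at all but $o(P)$ memories.

*The term $g$.* A fresh word $w$ is typical and near no memory with probability $1-o(1)$. For such a word, Eq. (15) gives $\langle\Phi(w),g+r\rangle=O(e^{-cN})$. Moreover, $\mathbb E_w\langle\Phi(w),r\rangle^2\le e^{-cN}$ by Eq. (13). For a sufficiently small fixed $c'>0$, the set

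$$
\mathcal E_g=\{w:\ |\langle\Phi(w),g\rangle|>e^{-c'N}\}
$$

therefore has probability $o(1)$. Since $g$ lies in a small set, Lemma 7 shows that $\mathcal E_g$ contains only $o(P)$ memories of either network.

*Conclusion.* All but $o(P)$ memories of each network are regular and make the left side of Eq. (15) exponentially small. Call these memories *good*.

Let $w$ be a good teacher memory. The first sum in Eq. (15) equals $\|\Phi(w)\|^2=e^{o(N)}$, so the second sum cannot be empty. By regularity, there is exactly one student memory $w'$ near $w$. Eq. (14) gives

$$
\langle\phi(w),\phi(w')\rangle=\sqrt{\omega(w')/\omega(w)}+O(e^{-cN}).\tag{16}
$$

The map $w\mapsto w'$ is injective, because regular teacher memories are more than $2\gamma N$ apart. Hence $w'$ is also good for all but $o(P)$ choices of $w$. In that case, Eq. (16) also holds with $w$ and $w'$ exchanged.

Multiplying the two relations gives $\langle\phi(w),\phi(w')\rangle^2=1+o(1)$. By Eq. (9), this forces $w'=w$. Therefore $\mathcal O\to1$, which completes the proof of Theorem 1. ∎

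## Appendix F. Proofs of the corollaries

**Proof of Corollary 2.** We have $\Gamma_1'(0)=R_{\rm S}\le H(p)$. If $R<R_{\rm S}$, Proposition 8 with $s=1$ and $\lambda=0$ gives recovery for every $\alpha>0$. Part 1 of Theorem 1 then forces $\alpha_{\rm c}(R)=0$, and part 3 gives $R_{\rm S}\le R_{\rm L}$.

For any $s$, Jensen's inequality under the joint law $p_aW(b|a)$ gives

$$
s\Gamma_s'(0)-R_{\rm S}=\mathbb E\log\frac{W^{s-1}q_1}{q_s^s}\le\log\sum_bq_1(b)=0.\tag{17}
$$

Also $\Gamma_s''\le C$ uniformly. If $R>R_{\rm S}$, it follows that $E_1(s)\ge\max_{0\le\lambda\le1}\{\lambda(R-R_{\rm S})-C\lambda^2\}>0$ for all $s$. This proves part 1.

The choices $t=\log p$ and $t=0$ in Eq. (2) give the upper bounds in part 2. If the rows are independent, the maximum is at $J=\mathcal A$, and the Gibbs variational principle gives $R_{\rm L}=H(p)$.

If $|\mathcal B|=2$, the maximal independent sets are the pairs. Let $t'\ge t''$ be the two largest entries of $t$. Then $\sum_ap_at_a\le\bar pt'+(1-\bar p)t''$, so the expression in Eq. (2) is at least $h(\bar p)$. Equality holds when $t=\log\bar p$ on a most likely letter and $t=\log(1-\bar p)$ elsewhere. ∎

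**Proof of Corollary 3.** At $s=1$,

$$
\Gamma_1(\lambda)=\log\frac{(1+t)^{1+\lambda}+(1-t)^{1+\lambda}}2,\qquad \Gamma_1'(0)=R_{\rm S},\qquad\Gamma_1'(1)=R_1.
$$

Hence $R_{\rm S}\le R_1$. The exponent $E_1(1)$ is given by the first two lines of the corollary for $R\le R_1$, and by $R-\log(1+t^2)$ for $R\ge R_1$.

For admissible $\omega$, the matrix $\Sigma_{1,\omega}$ has determinant $t^2$ and trace $(1+t^2)(\omega_++\omega_-)/2$. At fixed determinant, $\operatorname{tr}\Sigma^\theta$ increases with the trace. Thus $\omega=1$ is optimal, and $\Lambda_1(\theta)=\log(1+t^{2\theta})$.

The derivative of $(R-\Lambda_1(\theta))/\theta$ has the sign of $h\big(t^{2\theta}/(1+t^{2\theta})\big)-R$. It follows that $E_2(1)=R-\log(1+t^2)$ for $R\le R_2$, and $E_2(1)=2h^{-1}(R)\log(1/t)$ for $R_2\le R<\log2$.

To order $R_1$ and $R_2$, let $v_1=(1-t)^2/(2+2t^2)$. Nonnegativity of the relative entropy gives $R_1\le\log2-h(v_1)$. The entropic uncertainty relation [19] states that, for a unit vector in $\mathbb R^2$, the entropies of its squared coordinates in the standard and Hadamard bases sum to at least $\log2$. For $(1,t)/\sqrt{1+t^2}$, this reads $R_2+h(v_1)\ge\log2$. Hence $R_1\le R_2$.

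Both $E_1(1)$ and $E_2(1)$ are always at least $R-\log(1+t^2)$, so their maximum is the stated formula. It remains to check that $s=1$ is optimal. For $R\le R_{\rm S}$, this holds because $\alpha_{\rm c}\ge0$.

For $R\ge R_{\rm S}$, note that $q_s$ is constant on $\mathcal B$. Both exponents then depend on $s$ only through $\rho_s=R/s+\log(2q_s)$, and both are nondecreasing in $\rho_s$. Eq. (17) gives $\rho_s\ge R_{\rm S}+(R-R_{\rm S})/s\ge R=\rho_1$. ∎
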